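\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lift}{\operatorname{lift}}

\title{Optimal mini-batch subgradient methods with a buffer\\ for functional constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsmooth stochastic convex optimization with $m$ functional constraints that are observed through uniformly sampled mini-batches of size $\tau$. Stochastic subgradient projection methods discard each mini-batch after one step, and any method of this kind needs order $(m/\tau)\eps^{-2}$ iterations to reach accuracy $\eps$ in the worst case. We let the method retain $s\ge1$ of the sampled constraints in a buffer, and we determine the optimal dimension-free number of iterations for every $\tau$ and every $s$ up to a constant fraction of $m$. Up to logarithmic factors it equals
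\[
\frac1{\eps^2}+\frac m\tau\left(\frac1{\eps\sqrt s}+\frac1{\eps^{2/3}}\right).
\]
Thus a single retained constraint removes $m$ from the $\eps^{-2}$ term, a buffer as large as the mini-batch gives a superlinear speedup $\tau^{3/2}$ over an explicit range of $\tau$, and nothing is gained beyond $s=\eps^{-2/3}$. The upper bound is attained by a new algorithm that uses at most one subgradient of the objective and one subgradient of one constraint per iteration. It requires no smoothness, error bound or constraint qualification. The lower bound holds for all randomized methods, even if they can project exactly onto the intersection of the constraints at hand. We also obtain the corresponding rate for strongly convex objectives.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
This paper is about the complexity of the convex problem
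\begin{equation}\label{eq:prob}
\begin{array}{rl}
F^*=\min\limits_{x\in\Y\subseteq\R^n} & F(x)\\
\text{subject to} & h_j(x)\le0\quad\forall j=1:m,
\end{array}
\end{equation}
where $\Y$ is a simple set, $F$ is an expectation or a long finite sum, none of the functions has to be differentiable, and $m$ is too large for all the constraints to be examined at every step. Scenario programs in robust control \cite{CC06} and learning under shape constraints \cite{CGP16} are typical instances. A standard approach alternates a stochastic subgradient step for $F$ with a feasibility step for one random constraint, or for a random mini-batch of $\tau$ constraints \cite{Pol01,Ned11,WCLG15,NN19,NS22,SNK24,CN26}. The iterations are cheap, but a given constraint is seen only once in $m/\tau$ iterations on average, and this factor multiplies the leading term of the known feasibility bounds. Two questions arise: is this factor the true price of sampling the constraints, and how much can mini-batching achieve at best? We show that the answers depend on how many sampled constraints the method may keep for later iterations, and we find this dependence up to logarithmic factors.

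\medskip
\noindent The closest works are \cite{SNK24,CJJS21,ACJJS21,MDBE26}. Our starting point is the paper of Singh, Necoara and Kungurtsev \cite{SNK24}, whose method takes a Polyak step on the most violated constraint of a fresh mini-batch. Under a H\"olderian growth condition they derive rates in which $m/\tau$ appears explicitly, and they conclude that the gain from mini-batching is linear in $\tau$. They give no lower bounds. A better dependence on $m$ is known when the method can call \emph{any constraint at any time} and maintains a sampling distribution over all $m$ of them. In that model Cotter, Gupta and Pfeifer \cite{CGP16} moved $m$ to lower order terms. For minimizing $\max_jh_j$, Carmon, Jambulapati, Jin and Sidford \cite{CJJS21} and Asi et al.\ \cite{ACJJS21} proved that $m\eps^{-2/3}+\eps^{-2}$ calls are necessary and sufficient, up to logarithms. These algorithms rely on importance sampling from the whole list of constraints, which uniform mini-batches do not provide. Li, Grigas and Atamt\"urk \cite{LGA25} apply accelerated variance reduction to a penalty function, for smooth strongly convex objectives and affine constraints. Recently, M\"uller et al.\ \cite{MDBE26} combined uniform sampling with a working set of recently violated constraints. They report large gains in experiments and defer the convergence analysis. To our knowledge, neither upper nor lower complexity bounds in terms of the size of such a set were known for \eqref{eq:prob}.

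\medskip
\noindent\textbf{Contributions}. We call a $(\tau,s)$-method any algorithm that receives a uniform mini-batch of $\tau$ constraints per iteration and can carry at most $s$ constraints from one iteration to the next (Definition \ref{def:method}). For $s\ge1$ put
\begin{equation}\label{eq:N}
\kappa=\frac m\tau,\qquad \cN(\eps)=\frac1{\eps^2}+\frac{\kappa}{\eps\sqrt s}+\frac{\kappa}{\eps^{2/3}}.
\end{equation}
Our main result is that $\cN(\eps)$ is the iteration complexity of $(\tau,s)$-methods, up to logarithmic factors.

\medskip
\noindent\textit{Algorithm and convergence rates}: we construct a $(\tau,s)$-method that reaches accuracy $\eps$, in the objective and in the largest constraint violation, in $\tilde\cO(\cN(\eps))$ iterations (Theorem \ref{th:convex}). Equivalently, its error after $N$ iterations is
\[
\tilde\cO\left(\frac1{\sqrt N}+\frac{\kappa}{\sqrt s\,N}+\Big(\frac\kappa N\Big)^{3/2}\right).
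\]
For $s\le\tau$ an iteration uses the same number of oracle calls as in \cite{SNK24}, up to a constant. For strongly convex objectives and bounded multipliers the rate is squared (Theorem \ref{th:strong}). The main idea is that, in an exponential penalty, the curvature of each term is bounded in proportion to its weight. Once the heaviest constraints are kept in the buffer, all the others have weight $\cO(1/s)$, and variance reduction under uniform sampling becomes $s$ times better conditioned.

\medskip
\noindent\textit{Lower bounds}: every randomized $(\tau,s)$-method needs $\Omega(\cN(\eps)/\sqrt{\ln(1/\eps)})$ iterations, however often it calls the constraints at hand (Theorem \ref{th:lower}). This holds for nice, partition, cyclic and reshuffled mini-batches alike. Without a buffer, and with a bounded number of calls per sampled constraint, $\Omega(\kappa\eps^{-2})$ iterations are needed. For example, when $\tau=1$ and $m=1/\eps$, keeping one constraint lowers the complexity from $\Omega(\eps^{-3})$ to $\tilde\cO(\eps^{-2})$.

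\medskip
\noindent Several of our tools are borrowed. The stability of exponential weights on small balls and the exponent $2/3$ come from \cite{CJJS21}, and the scalar variable in the penalty is the classical variational form of log-sum-exp \cite{BT86}. Multilevel estimation of gradients of Moreau envelopes is due to \cite{ACJJS21}, following \cite{BG15}. The control variate is that of \cite{JZ13}, and cancelling its variance against a Bregman divergence is the device of \cite{AZ18,ZSC18}. A midpoint step like ours appears in \cite{ZLHB19}; here it serves to count buffer updates and replaces the line search of \cite{CJJS21,ACJJS21}. The lower bound builds on the randomly rotated chains of \cite{WS16,CJJS21}. Its new feature is that the links are spread at random over a few more constraints than the buffer can hold.

\medskip
\noindent\textbf{Content}. Section 2 states the assumptions and the class of methods. Section 3 introduces a penalty reformulation and an estimator of its gradient. Section 4 contains the algorithm and its analysis, and Section 5 the lower bounds.

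%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations and assumptions}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal C}$ for the projection onto a set $\mathcal C$, and
\[
(a)_+=\max\{0,a\},\qquad H(x)=\max_{j=1:m}(h_j(x))_+,\qquad \ell=1+\ln m.
\]
The symbols $\cO$ and $\Omega$ hide absolute constants, and $\tilde\cO$ also hides logarithmic factors. Throughout, $1\le\tau\le m$ and $s\le m$, and the next two assumptions are in force.

\begin{assumption}\label{as:1}
The set $\Y$ is compact and convex, with diameter at most $D$. The functions $F$ and $h_j$ are convex on an open convex set containing $\Y$, and problem \eqref{eq:prob} is feasible.
\end{assumption}

\begin{assumption}\label{as:2}
Called at $x\in\Y$, the objective oracle uses fresh randomness to return a vector $g$ with $\E[g]\in\partial F(x)$ and $\E\|g\|^2\le B^2$. The oracle of constraint $j$ returns $h_j(x)$ and, on request, a subgradient $\nabla h_j(x)$, which is a fixed measurable function of $x$ with $\|\nabla h_j(x)\|\le B_h$.
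\end{assumption}

\noindent Hence $F$ is $B$-Lipschitz and $h_j$ is $B_h$-Lipschitz on $\Y$. We say that $x\in\Y$ is an \emph{$\eps$-solution} if
\[
F(x)-F^*\le\eps BD\qquad\text{and}\qquad H(x)\le\eps B_hD.
\]
If the constraints satisfy a growth condition as in \cite{SNK24}, the second inequality also bounds the distance to the feasible set.

\begin{definition}\label{def:method}
A \emph{$(\tau,s)$-method} holds a buffer of at most $s$ constraints, initially empty. An iteration consists of three steps.
\begin{enumerate}
\item A set $I$ of $\tau$ distinct indices is drawn uniformly from $\{1,\dots,m\}$, independently of the past ($\tau$-nice sampling), and is shown to the method. The constraints in $I$ and in the buffer are called \emph{available}.
\item The method calls the objective oracle at most once and calls the oracles of available constraints, at points of $\Y$ of its choice.
\item The method selects at most $s$ available constraints as its new buffer.
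\end{enumerate}
The method may be randomized and may remember all oracle answers.
\end{definition}

\noindent The constraint steps of \cite{SNK24} correspond to $s=0$. Our algorithm uses little of the freedom in this definition. Per iteration it evaluates at most two values of each available constraint and at most one constraint subgradient. Apart from the available constraints it stores $\cO(1)$ vectors, $\cO(\tau+s)$ scalars and $m$ bits.

The last assumption is needed only in the strongly convex case.

\begin{assumption}\label{as:3}
The function $F$ is $\mu$-strongly convex on $\Y$ with $\mu>0$, and there is a known $\Lambda>0$ such that $F(x)+\Lambda H(x)\ge F^*$ for all $x\in\Y$.
\end{assumption}

\noindent\textbf{Example 1} [Linear regularity]: If the distance from any $x\in\Y$ to the feasible set is at most $\sqrt{\bar c}\,H(x)$, which is the growth condition of \cite{SNK24} with exponent one, then $\Lambda=B\sqrt{\bar c}$ is valid.

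\medskip
\noindent\textbf{Example 2} [Slater point]: If $\bar x\in\Y$ and $h_j(\bar x)\le-\gamma<0$ for all $j$, then any $\Lambda\ge(F(\bar x)-F^*)/\gamma$ is valid, because the point $(\gamma x+H(x)\bar x)/(\gamma+H(x))$ is feasible.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stochastic penalty reformulation}
In Section 4 we reduce \eqref{eq:prob}, by rescaling, to problems of the form
\begin{equation}\label{eq:Psi}
\Psi^*=\min_{x\in\Y}\ \Psi(x),\qquad \Psi(x)=f(x)+H(x),
\end{equation}
where $f$ (in place of $F$) and the $h_j$ satisfy Assumptions \ref{as:1} and \ref{as:2} with $B=B_h=1$. We work in this normalized setting, with $s\ge1$, up to and including Lemma \ref{lem:stage}.

Fix $\nu\in(0,D/\ell]$ and consider the Moreau envelopes
\[
h_j^\nu(x)=\min_{y\in\Y}\Big\{h_j(y)+\frac1{2\nu}\|y-x\|^2\Big\}.
\]
It is standard that $h_j^\nu$ is convex on $\R^n$ and has the $(1/\nu)$-Lipschitz gradient $(x-y^*)/\nu$, where $y^*$ is the minimizer. As $h_j$ is $1$-Lipschitz on $\Y$, we also have
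\begin{equation}\label{eq:moreau}
\|\nabla h_j^\nu(x)\|\le1,\qquad h_j(x)-\nu/2\le h_j^\nu(x)\le h_j(x)\qquad\forall x\in\Y.
\end{equation}
We add a scalar variable and let $z=(x,t)$ range over $\Z=\Y\times[0,D+\nu\ln m]$, whose diameter is at most $3D$. The reformulated objective is
\[
\Phi(z)=f(x)+t+\sum_{j=1}^m\varphi_j(z),\qquad \varphi_j(z)=\nu\exp\Big(\frac{h_j^\nu(x)-t}\nu\Big),
\]
and it is convex. The $\varphi_j$ cannot be evaluated exactly, but one oracle call gives the \emph{weight}
\[
p_j(z)=\exp\Big(\frac{h_j(x)-t}{\nu}\Big).
\]
We put $W(z)=\sum_jp_j(z)$. By \eqref{eq:moreau}, on $\Z$ we have $e^{-1/2}p_j\le\varphi_j/\nu\le p_j$ and $\|\nabla\varphi_j\|\le\sqrt2\,p_j$. Finally, for $x\in\Y$ and $z=(x,t)\in\Z$ define
\[
x^\sharp=\big(x,\;H(x)+\nu\ln m\big),\qquad \lift(z)=\big(x,\;t+\nu(\ln(W(z)/2))_+\big).
\]

\subsection{Properties of the penalty function}
The first lemma relates $\Phi$ to $\Psi$.

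\begin{lemma}\label{lem:equiv}
For every $z=(x,t)\in\Z$:
\begin{enumerate}
\item[(a)] $\Psi(x)\le\Phi(z)$;
\item[(b)] $x^\sharp\in\Z$, $W(x^\sharp)\le1$ and $\Phi(x^\sharp)\le\Psi(x)+\nu\ell$;
\item[(c)] $\lift(z)\in\Z$, $W(\lift(z))\le2$ and $\Phi(\lift(z))\le\Phi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $t+\sum_i\varphi_i(z)$ is nonnegative. Since $e^a\ge1+a$, it is also at least $\nu+h_j^\nu(x)\ge h_j(x)$ for every $j$.

(b) The function $H$ is $1$-Lipschitz and vanishes somewhere in $\Y$, so $H\le D$ and $x^\sharp\in\Z$. The other two claims follow from $p_j(x^\sharp)\le1/m$.

(c) If $W(z)\le2$ there is nothing to prove. Otherwise $t$ is increased until $W=2$, which by (b) happens inside $\Z$. Along the way $\partial\Phi/\partial t=1-\sum_j\varphi_j/\nu\le1-2e^{-1/2}<0$.
\end{proof}

\noindent Next we show that light constraints have small curvature. Consider the Bregman divergences
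\[
\cD_j(w,z)=\varphi_j(w)-\varphi_j(z)-\langle\nabla\varphi_j(z),w-z\rangle\ge0,\qquad \cD=\sum_{j=1}^m\cD_j.
\]

\begin{lemma}\label{lem:coco}
For all $w,z\in\Z$ and all $j$,
\[
\|\nabla\varphi_j(z)-\nabla\varphi_j(w)\|^2\le\frac8\nu\max\{p_j(w),p_j(z)\}\,\cD_j(w,z).
\]
\end{lemma}

\begin{proof}
Let $\omega(x,t)=h_j^\nu(x)-t$, $a=\varphi_j(z)/\nu$ and $b=\varphi_j(w)/\nu$. Then $\nabla\varphi_j(z)=a\nabla\omega(z)$ and $\nu\ln(a/b)=\omega(z)-\omega(w)$. Therefore
\begin{align*}
\cD_j(w,z)&=\nu\big[a\ln(a/b)-a+b\big]+a\big[\omega(w)-\omega(z)-\langle\nabla\omega(z),w-z\rangle\big]\\
&\ge\frac{\nu(a-b)^2}{2\max\{a,b\}}+\frac{a\nu}2\|\nabla\omega(z)-\nabla\omega(w)\|^2.
\end{align*}
For the first bracket we used Taylor's formula for $a\mapsto a\ln a$. For the second we used that $\omega$ is convex with $(1/\nu)$-Lipschitz gradient on $\R^{n+1}$, see \cite[Theorem 2.1.5]{Nes18}. On the other hand, $\|\nabla\omega(w)\|^2\le2$ gives
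\[
\|a\nabla\omega(z)-b\nabla\omega(w)\|^2\le4(a-b)^2+2a^2\|\nabla\omega(z)-\nabla\omega(w)\|^2.
\]
Compare the two displays and use $a\le p_j(z)$, $b\le p_j(w)$.
\end{proof}

\noindent The gradient of $\varphi_j$ can be approximated from subgradients of $h_j$, with an error proportional to the weight.

\begin{lemma}\label{lem:inner}
There are vectors $d_j^r(z)$, $r=0,1,\dots$, which depend only on $j$, $r$ and $z\in\Z$, such that $r$ calls to constraint $j$ produce $d_j^0(z),\dots,d_j^r(z)$ one after another, and
\[
\|d_j^r(z)\|\le\sqrt2\,p_j(z),\qquad\|d_j^r(z)-\nabla\varphi_j(z)\|\le\frac{12\,p_j(z)}{\sqrt{r+1}}.
\]
\end{lemma}

\begin{proof}
Take $d_j^0=0$. For $z=(x,t)$ let $\psi(y)=h_j(y)+\|y-x\|^2/(2\nu)$, with minimizer $y^*$ over $\Y$, and run
\[
y_1=x,\qquad y_{i+1}=\Pi_\Y\Big(y_i-\frac\nu{i+1}\nabla\psi(y_i)\Big),\qquad\nabla\psi(y)=\nabla h_j(y)+\frac{y-x}\nu.
\]
By induction $\|y_i-x\|\le\nu$, so $\|\nabla\psi(y_i)\|\le2$. Strong convexity gives $\langle\nabla\psi(y_i),y_i-y^*\rangle\ge\|y_i-y^*\|^2/\nu$, whence
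\[
\|y_{i+1}-y^*\|^2\le\frac{i-1}{i+1}\|y_i-y^*\|^2+\frac{4\nu^2}{(i+1)^2}.
\]
Since $\|y_1-y^*\|\le\nu$, a second induction yields $\|y_r-y^*\|\le2\nu/\sqrt r$. By the subgradient inequality, $v=\min\{\psi(y_r),h_j(x)\}$ then satisfies $0\le v-h_j^\nu(x)\le4\nu/\sqrt r$. Define
\[
d_j^r(z)=e^{(v-t)/\nu}\big((x-y_r)/\nu,\,-1\big).
\]
The scalar factor is at most $p_j(z)$ and differs from $\varphi_j(z)/\nu$ by at most $4p_j(z)/\sqrt r$. The vector factor has norm at most $\sqrt2$ and differs from $(\nabla h_j^\nu(x),-1)$ by at most $2/\sqrt r$. The total error is at most $(4\sqrt2+2)p_j(z)/\sqrt r\le12p_j(z)/\sqrt{r+1}$.
\end{proof}

\subsection{Choice of the gradient estimator}
We estimate a subgradient of $\Phi$ at $z=(x,t)\in\Z$ with the help of an anchor point $w\in\Z$ and a set $S$ of $s-1$ constraints held in the buffer. One slot of the buffer stays free. Let $\pi_j=p_j(w)+p_j(z)$. The triple $(w,z,S)$ is called \emph{admissible} if
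\begin{equation}\label{eq:adm}
W(w)\le2,\qquad W(z)\le18,\qquad\pi_j\le24/s\quad\forall j\notin S.
\end{equation}
The control variates are
\begin{equation}\label{eq:q}
q_j=0\ \ (j\in S),\qquad q_j=d_j^{\lfloor\kappa p_j(w)\rfloor}(w)\ \ (j\notin S),\qquad\bar q=\sum_{j=1}^mq_j.
\end{equation}
Only $\bar q$ is stored. Given a fresh mini-batch $I$, define
\[
\xi^j=1\ \ (j\in S),\qquad\xi^j=\kappa\mathbf 1_{j\in I}\ \ (j\notin S),\qquad A=\sum_{j=1}^m\xi^j\pi_j,\qquad r=\lceil A\rceil.
\]
Select one available constraint $J$, with $\mathbb P[J=j\mid I]=\xi^j\pi_j/A$, and keep it in the buffer, using the free slot if needed. This is a randomized version of choosing the most violated constraint. Independently, draw a level $i\ge1$ with probability $2^{-i}$ and a stochastic subgradient $g$ of $f$ at $x$. For an integer parameter $L\ge1$, the estimator is
\begin{equation}\label{eq:G}
G=(g,1)+\bar q+\frac A{\pi_J}(d-q_J),\qquad d=d_J^r(z)+\mathbf 1_{i\le L}\,2^i\big(d_J^{2^ir}(z)-d_J^{2^{i-1}r}(z)\big).
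\end{equation}

\begin{lemma}\label{lem:G}
Let $(w,z,S)$ be admissible and $\Phi'(z)=(\E[g],1)+\sum_j\nabla\varphi_j(z)$. There is an absolute constant $C_0$ such that
\[
\|\E[G]-\Phi'(z)\|\le\beta:=216\cdot2^{-L/2},\qquad\E\|G\|^2\le C_0\Big(L+\frac\kappa{s\nu}\cD(w,z)\Big).
\]
Given $\bar q$, computing $G$ takes $\cO(L)$ iterations in expectation.
\end{lemma}

\begin{proof}
Nice sampling gives $\E[\xi^j]=1$, so $\E[A]=\sum_j\pi_j\le20$. It also gives $\E[\xi^j\xi^{j'}]\le1$, except when $j=j'\notin S$, where the value is $\kappa$.

\emph{Bias.} The expectation over the level telescopes, so
\[
\E[G\mid I]=(\E[g],1)+\bar q+\sum_j\xi^j\big(d_j^{2^Lr}(z)-q_j\big).
\]
If $d_j^{2^Lr}(z)$ is replaced by $\nabla\varphi_j(z)$, the right-hand side has expectation $\Phi'(z)$. By Lemma \ref{lem:inner}, the replacement changes the expectation by at most $12\cdot2^{-L/2}W(z)\le\beta$.

\emph{Second moment.} With $e_j=\nabla\varphi_j(z)-q_j$, write
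\[
G=\big[(g,1)+\bar q\big]+\frac A{\pi_J}\big(d-\nabla\varphi_J(z)\big)+\frac A{\pi_J}e_J.
\]
The first term has second moment $\cO(1)$, as $\|\bar q\|\le\sqrt2\,W(w)$. For the second term, Lemma \ref{lem:inner} gives
\[
\E\big[\|d-\nabla\varphi_J(z)\|^2\mid I,J\big]\le\frac{2(12\pi_J)^2}r+2\sum_{i=1}^L2^i\,\frac{(24\pi_J)^2}{2^{i-1}r}=\cO\Big(\frac{L\pi_J^2}r\Big).
\]
Its second moment is therefore $\cO(L\,\E[A^2/r])=\cO(L)$, because $A^2/r\le A$. For the third term, $\|e_j\|^2\le2\pi_j^2$ implies
\[
\E\Big\|\frac A{\pi_J}e_J\Big\|^2=\sum_{j,j'}\E[\xi^j\xi^{j'}]\,\pi_{j'}\frac{\|e_j\|^2}{\pi_j}\le2\Big(\sum_j\pi_j\Big)^2+\kappa\sum_{j\notin S}\|e_j\|^2.
\]
For $j\notin S$, Lemmas \ref{lem:coco} and \ref{lem:inner} together with \eqref{eq:adm} and \eqref{eq:q} give
\[
\kappa\|e_j\|^2\le2\kappa\|\nabla\varphi_j(z)-\nabla\varphi_j(w)\|^2+2\kappa\|\nabla\varphi_j(w)-q_j\|^2\le\frac{384\,\kappa}{s\nu}\cD_j(w,z)+288\,p_j(w).
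\]
Summing over $j$ proves the bound on $\E\|G\|^2$.

\emph{Cost.} One iteration provides $I$, $A$, $J$ and $g$. Each subsequent iteration makes one call to constraint $J$ and ignores its own mini-batch. On average over the level, $d$ needs at most $(L+1)r$ calls. The vector $q_J$ needs none if $J\in S$, and at most $\kappa\pi_J\le A$ otherwise. It remains to note that $\E[r]\le21$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Buffered mini-batch stochastic subgradient algorithm}
The algorithm runs in epochs of $M=\lceil\kappa\rceil$ gradient steps with a fixed anchor $w$. It moves a point $u$ and estimates subgradients at $(1-\theta)w+\theta u$. The set $S$ is chosen for a center $c$ and remains valid while $u$ is within distance $\rho$ of $c$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1} (one stage for problem \eqref{eq:Psi}):\\[2pt]
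Choose $x_0\in\Y$, $\nu\in(0,D/\ell]$, $\theta\in(0,1/2]$, $\eta>0$ and integers $K,L\ge1$.\\
Set $\rho=\nu/(2\theta)$ and $w_0=u=c=x_0^\sharp$. For $k=0:K-1$ do:
\begin{enumerate}
\item Set $w=w_k$ and call \textsc{Refresh}.
\item Repeat $M$ times:
\begin{enumerate}
\item (\emph{gradient step}) set $z=(1-\theta)w+\theta u$, compute $G$ by \eqref{eq:G} and set $u\leftarrow\Pi_\Z(u-\eta G)$;
\item (\emph{exit}) if $\|u-c\|>\rho$, call \textsc{Refresh}.
\end{enumerate}
\item Set $w_{k+1}=\lift(\bar z)$, where $\bar z$ is the average of the $M$ points $z$ of step 2.
\end{enumerate}
Return the $x$-component $\hat x$ of $\frac1K\sum_{k=1}^Kw_k$.\\[6pt]
\textsc{Refresh}, in which $y$ denotes the current value of $(1-\theta)w+\theta c$:
\begin{enumerate}
\item[R1.] Replace both $u$ and $c$ by $(u+c)/2$.
\item[R2.] While $W(y)>6$, make a \emph{cut}: draw $j$ with probability $p_j(y)/W(y)$, let $e=(\nabla h_j(x_y),-1)$, where $x_y$ is the $x$-component of $y$, and replace both $u$ and $c$ by $\Pi_\Z(c-\rho e)$.
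\item[R3.] Let $S$ consist of $s-1$ indices with the largest values of $p_j(w)+p_j(y)$, and compute $\bar q$ by \eqref{eq:q}.
\end{enumerate}
}}
\end{center}

\noindent The cuts are random feasibility steps that keep the total weight bounded. Denote by $U_k$ the number of exits (calls of \textsc{Refresh} in step 2b) plus the number of cuts in epoch $k$, and let $U=\sum_kU_k$. We first check that the algorithm fits Definition \ref{def:method}.

\begin{lemma}\label{lem:impl}
At every gradient step the triple $(w,z,S)$ is admissible. Algorithm 1 can be run as a $(\tau,s)$-method with an expected number of iterations $\cO\big(\kappa KL+\kappa\ell(K+\E[U])\big)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:equiv} gives $W(w)\le2$. At a gradient step $W(y)\le6$ and $\|z-y\|=\theta\|u-c\|\le\nu/2$. The function $h_j(x)-t$ is $\sqrt2$-Lipschitz on $\Z$, so $p_j(z)\le3p_j(y)$ and $W(z)\le18$. If $j\notin S$, then $p_j(w)+p_j(y)$ is the smallest of $s$ numbers whose sum is at most $8$. Hence $\pi_j\le24/s$, and \eqref{eq:adm} holds.

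A \emph{scan} waits until every index has appeared in a mini-batch, evaluates each constraint at its first appearance, and marks it in a table of $m$ bits. It lasts more than $i$ iterations with probability at most $me^{-i/\kappa}$, so its expected length is $\cO(\kappa\ell)$. One scan computes $x_0^\sharp$ or $\lift(\bar z)$. One scan also computes $W(y)$. During that scan, $s-1$ slots of the buffer hold the constraints with the largest values of $p_j(w)+p_j(y)$ so far, and the last slot holds a constraint drawn proportionally to $p_j(y)$ among those seen so far (reservoir sampling). Thus each test in R2 takes one scan and supplies either the constraint for the cut or the set $S$.

To compute $\bar q$, note that only indices $j\notin S$ with $\kappa p_j(w)\ge1$ contribute. There are at most $2\kappa$ of them, their number is known from the last scan, and together they need at most $2\kappa$ calls. We process them one at a time in the free slot, in the order in which they can be caught. When $a$ of them remain, a mini-batch misses them all with probability at most $(1-a/m)^\tau\le e^{-a/\kappa}\le\kappa/(\kappa+a)$, so the expected wait is at most $1+\kappa/a$. Summing over $a$ gives $\cO(\kappa\ell)$ iterations.

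There are $KM$ gradient steps and $\cO(K+U)$ scans and computations of $\bar q$. The cost bounds above and in Lemma \ref{lem:G} hold conditionally on the past, so they can be added.
\end{proof}

\subsection{Convergence analysis: convex objective function}
Fix a minimizer $x^\circ$ of \eqref{eq:Psi} and put
\[
z^*=(x^\circ)^\sharp,\qquad\Delta(z)=\Phi(z)-\Phi(z^*),\qquad V=\|u-z^*\|^2+\|c-z^*\|^2.
\]
Let $V_k$ be the value of $V$ after $k$ epochs. The next recurrence shows that $V$ pays both for the progress in $\Phi$ and for all exits and cuts.

\begin{lemma}\label{lem:rec}
If $C_0\eta\theta\kappa\le s\nu$, then for $k=0:K-1$,
\[
\frac{2\eta M}\theta\,\E\big[\Delta(w_{k+1})-(1-\theta)\Delta(w_k)\big]+\frac{\rho^2}2\E[U_k]\le\E[V_k-V_{k+1}]+M\big(C_0\eta^2L+6\eta D\beta\big).
\]
\end{lemma}

\begin{proof}
We examine the three operations that change $V$. In each case $V^+$ is the new value, and expectations are conditional on the past.

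\emph{Step R1.} By the parallelogram law, $V^+=V-\frac12\|u-c\|^2$. So $V$ does not increase, and after an exit it decreases by at least $\rho^2/2$.

\emph{Cut.} The function $\nu\ln W$ is convex and $\E[e]$ is a subgradient of it at $y$. Since $W$ is convex, $W(w)\le2$ and $W(z^*)\le1$, the point $y'=(1-\theta)w+\theta z^*$ has $W(y')\le2$. Hence
\[
\theta\langle\E[e],c-z^*\rangle=\langle\E[e],y-y'\rangle\ge\nu\ln3\ge2\rho\theta.
\]
Using $u=c$ and $\|e\|^2\le2$, we obtain $\E[V^+]\le V+2(-4\rho^2+2\rho^2)=V-4\rho^2$. As $V$ is nonnegative and bounded, optional stopping shows that loop R2 ends almost surely, and that it decreases $\E[V]$ by at least $4\rho^2$ times the expected number of its cuts.

\emph{Gradient step.} By Lemmas \ref{lem:G} and \ref{lem:impl} and $\|u-z^*\|\le3D$,
\[
\E[V^+]\le V-2\eta\langle\Phi'(z),u-z^*\rangle+6\eta D\beta+C_0\eta^2L+\frac{C_0\eta^2\kappa}{s\nu}\cD(w,z).
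\]
We have $\theta(u-z^*)=(1-\theta)(z-w)+\theta(z-z^*)$. Convexity of $f$ and of $\Phi$ gives
\[
\langle\Phi'(z),z-w\rangle\ge\Delta(z)-\Delta(w)+\cD(w,z),\qquad\langle\Phi'(z),z-z^*\rangle\ge\Delta(z).
\]
Since $\theta\le1/2$, it follows that
\[
2\eta\langle\Phi'(z),u-z^*\rangle\ge\frac{2\eta}\theta\big[\Delta(z)-(1-\theta)\Delta(w)\big]+\frac\eta\theta\cD(w,z).
\]
The hypothesis says that $C_0\eta^2\kappa/(s\nu)\le\eta/\theta$, so the terms in $\cD$ can be dropped:
\[
\E[V^+]\le V-\frac{2\eta}\theta\big[\Delta(z)-(1-\theta)\Delta(w)\big]+C_0\eta^2L+6\eta D\beta.
\]
Now add these estimates over epoch $k$ and take full expectations. By convexity and Lemma \ref{lem:equiv}(c), the $M$ values $\Delta(z)$ sum to at least $M\Delta(w_{k+1})$, which gives the claim.
\end{proof}

\noindent With suitable parameters one stage halves the error, and the exits and cuts are no more numerous than the epochs, up to a constant.

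\begin{lemma}\label{lem:stage}
Let $0<\delta\le D$ and $R>0$. Let $x_0$ be a random point, determined before the stage starts, with $\E[\Psi(x_0)]-\Psi^*\le2\delta$ and $\E\|x_0-x^\circ\|^2\le R^2$. Choose
\[
\nu=\frac\delta{8\ell},\qquad L=\Big\lceil2\log_2\frac{5184D}\delta\Big\rceil,\qquad\theta=\frac{17}K,\qquad\eta=\frac{16R^2}{\delta MK},
\]
\[
K=\bigg\lceil\max\bigg\{34,\ \frac{64C_0LR^2}{M\delta^2},\ \frac{47R}\delta\sqrt{\frac{C_0\ell}s},\ \Big(\frac{R\ell}\delta\Big)^{2/3}\bigg\}\bigg\rceil.
\]
Then $\E[\Psi(\hat x)]-\Psi^*\le\delta$, and the expected number of iterations is $\cO\big((L+\ell)^2(\kappa+\cN(\delta/R))\big)$.
\end{lemma}

\begin{proof}
The first entry in $K$ gives $\theta\le1/2$. The third gives $C_0\eta\theta\kappa\le272C_0R^2/(\delta K^2)\le s\nu$, so Lemma \ref{lem:rec} applies. We sum it over $k$, using
\[
\sum_{k=0}^{K-1}\big[\Delta(w_{k+1})-(1-\theta)\Delta(w_k)\big]=\theta\sum_{k=1}^K\Delta(w_k)-(1-\theta)\big[\Phi(w_0)-\Phi(w_K)\big],
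\]
and divide by $2\eta MK=32R^2/\delta$. This gives
\[
\frac1K\sum_{k=1}^K\E[\Delta(w_k)]+\frac{\delta\rho^2}{64R^2}\E[U]\le\frac{\delta\,\E[V_0]}{32R^2}+\frac{1-\theta}{17}\E[\Phi(w_0)-\Phi(w_K)]+\frac{C_0\eta L}2+3D\beta.
\]
Each of the four terms on the right is at most $\delta/8$. For the first, $V_0\le4\|x_0-x^\circ\|^2$ because $H$ is $1$-Lipschitz. For the second, Lemma \ref{lem:equiv} gives $\E[\Phi(w_0)-\Phi(w_K)]\le2\delta+\nu\ell=17\delta/8$. The third is controlled by the second entry in $K$, and the fourth by the choice of $L$. On the left, Lemma \ref{lem:equiv} and convexity give $\frac1K\sum_k\Delta(w_k)\ge\Psi(\hat x)-\Psi^*-\delta/8$. Consequently,
\[
\big(\E[\Psi(\hat x)]-\Psi^*\big)+\frac{\delta\rho^2}{64R^2}\E[U]\le\frac{5\delta}8.
\]
Both terms on the left are nonnegative. This proves the accuracy claim. Since $\rho=\delta K/(272\ell)$, it also gives
\[
\E[U]\le\frac{40R^2}{\rho^2}=\cO\Big(\frac{R^2\ell^2}{\delta^2K^2}\Big)=\cO(K),
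\]
by the last entry in $K$. By Lemma \ref{lem:impl} the expected number of iterations is $\cO(\kappa K(L+\ell))$. Substituting $K$ completes the proof.
\end{proof}

\noindent We return to problem \eqref{eq:prob}. Lagrange multipliers need not exist, so we solve \eqref{eq:Psi} for a geometric grid of weights on the objective and interpolate between two of the solutions.

\begin{theorem}\label{th:convex}
Let Assumptions \ref{as:1} and \ref{as:2} hold, $s\ge1$ and $\eps\in(0,1/2]$. There is a $(\tau,s)$-method which returns an $\eps$-solution of \eqref{eq:prob} with probability at least $4/5$ after
\[
\cO\bigg(\Big(\frac1{\eps^2}+\frac m{\tau\sqrt s\,\eps}+\frac m{\tau\,\eps^{2/3}}\Big)\ln^5\frac m\eps\bigg)
\]
iterations. Each iteration uses at most one stochastic subgradient of $F$, one constraint subgradient and $2(\tau+s)$ constraint values.
\end{theorem}

\begin{proof}
Dividing $F$ by $B$ and the $h_j$ by $B_h$, we may assume $B=B_h=1$. Let $P=\lceil\log_2(2/\eps)\rceil$. For $i=0:P$ put $\lambda_i=2^{-i}$ and consider \eqref{eq:Psi} with $f=\lambda_iF$. Here $\Psi$ is $2$-Lipschitz, so every point of $\Y$ has error at most $2D$. Apply Lemma \ref{lem:stage} with $R=D$ and $\delta=D,D/2,D/4,\dots$, starting each stage at the previous output. Stop after the first stage with $\delta\le\eps D/(20(P+1))$, call its output $x_i$, and compute $H_i=H(x_i)$ by a scan.

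In all stages $L+\ell=\cO(\ln(m/\eps))$, and $\cN(\delta/D)\ge\kappa$ grows geometrically from stage to stage. The expected number of iterations for all $i$ together is therefore
\[
\cO\Big((P+1)\,\ln^2\frac m\eps\;\cN\Big(\frac\eps{40(P+1)}\Big)\Big)=\cO\Big(\cN(\eps)\ln^5\frac m\eps\Big).
\]
We have $\min_\Y(\lambda_iF+H)\le\lambda_iF^*$. By Markov's inequality and a union bound, with probability at least $9/10$,
\begin{equation}\label{eq:grid}
\lambda_i\big(F(x_i)-F^*\big)+H_i\le\eps D/2\qquad\forall i=0:P.
\end{equation}
Assume \eqref{eq:grid}. As $F(x_P)-F^*\ge-D$ and $\lambda_P\le\eps/2$, we have $H_P\le\eps D$. Let $i$ be the first index with $H_i\le\eps D$. If $i=0$, then $x_i$ is an $\eps$-solution by \eqref{eq:grid}, and we return it. Otherwise choose $a\in[0,1]$ with $aH_{i-1}+(1-a)H_i=\eps D$ and return $x=ax_{i-1}+(1-a)x_i$. Convexity gives $H(x)\le\eps D$. Since $\lambda_{i-1}=2\lambda_i$, it also gives
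\begin{align*}
\lambda_{i-1}\big(F(x)-F^*\big)&\le a\big(\eps D/2-H_{i-1}\big)+2(1-a)\big(\eps D/2-H_i\big)\\
&\le\eps D-aH_{i-1}-(1-a)H_i=0.
\end{align*}
So $x$ is an $\eps$-solution. Finally, stopping the method at ten times the bound on its expected length adds at most $1/10$ to the failure probability.
\end{proof}

\noindent We single out three cases, ignoring logarithms. By Theorem \ref{th:lower}, none of these bounds can be improved as long as $s$ is at most a small constant fraction of $m$.

\medskip
\noindent\textbf{Case 1:} $s=1$. The complexity is $\eps^{-2}+\kappa\eps^{-1}$. For $\eps\le\tau/m$ this is the complexity of the stochastic subgradient method without any functional constraints.

\medskip
\noindent\textbf{Case 2:} $s=\tau$. For $\tau\le\min\{\eps^{-2/3},(m\eps)^{2/3}\}$ the complexity is $m/(\tau^{3/2}\eps)$. In this range a larger mini-batch reduces even the total number of constraint evaluations. Mini-batching stops reducing the number of iterations at $\tau=\max\{(m\eps)^{2/3},m\eps^{4/3}\}$.

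\medskip
\noindent\textbf{Case 3:} $s\ge\eps^{-2/3}$. The complexity is $\eps^{-2}+\kappa\eps^{-2/3}$ and no longer depends on $s$. For $\tau=1$ the number of uniform samples equals the number of calls needed with unrestricted access to the constraints \cite{CJJS21,ACJJS21}.

\subsection{Convergence analysis: strongly convex objective function}
Under Assumption \ref{as:3} problem \eqref{eq:prob} has a unique solution $x^*$, and the radius $R$ can shrink from one stage to the next.

\begin{theorem}\label{th:strong}
Let Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} hold, $s\ge1$, $\eps\in(0,1/2]$ and $\Gamma=\max\{B,2\Lambda B_h\}$. There is a $(\tau,s)$-method, with the same cost per iteration as in Theorem \ref{th:convex}, which after $\cO(\cN(\eps)\ln^3(m/\eps))$ expected iterations returns $\hat x\in\Y$ with
\[
\E\Big[\max\Big\{|F(\hat x)-F^*|,\ \Lambda H(\hat x),\ \frac\mu2\|\hat x-x^*\|^2\Big\}\Big]\le\frac{\Gamma^2}\mu\,\eps^2.
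\]
\end{theorem}

\begin{proof}
The function $\Psi=(F+2\Lambda H)/\Gamma$ has the normalized form \eqref{eq:Psi}, with objective $F/\Gamma$ and constraints $2\Lambda h_j/\Gamma$. By Assumption \ref{as:3} it is $(\mu/\Gamma)$-strongly convex with minimizer $x^*$, and
\[
\Gamma\big(\Psi(x)-\Psi^*\big)=F(x)-F^*+2\Lambda H(x)\ge\Lambda H(x)\ge F^*-F(x).
\]
Hence $\Gamma(\Psi(x)-\Psi^*)$ dominates all three quantities in the statement, and it suffices to reach expected error $\bar\delta=\eps^2\Gamma/\mu$ in $\Psi$. If $2D\le\bar\delta$, any point of $\Y$ does. Otherwise apply Lemma \ref{lem:stage} with $\delta=D,D/2,\dots$ and $R^2=4\Gamma\delta/\mu$, which is valid by strong convexity. Stop after the first stage with $\delta\le\bar\delta$.

Every stage has $\delta>\bar\delta/2$, so $\delta/R\ge\eps/\sqrt8$. Strong monotonicity of $\partial F$ shows that the diameter of $\Y$ is at most $2B/\mu$, so we may take $D\le2\Gamma/\mu$. Then $D/\delta\le4/\eps^2$. Thus there are $\cO(\ln(1/\eps))$ stages, each of expected length $\cO(\cN(\eps)\ln^2(m/\eps))$.
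\end{proof}

\noindent In terms of the expected number $N$ of iterations, the rate is
\[
\tilde\cO\bigg(\frac{\Gamma^2}\mu\Big(\frac1N+\frac{\kappa^2}{sN^2}+\frac{\kappa^3}{N^3}\Big)\bigg).
\]
In the setting of Example 1, the bound on $\E\|\hat x-x^*\|^2$ in \cite{SNK24} is proportional to $\kappa/N$, whereas here the $1/N$ term does not contain $\kappa$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity bounds}
In this section $\Y$ is the unit ball and $B=B_h=1$. Thus $D=2$, and an $\eps$-solution has both errors at most $2\eps$. We strengthen the methods in two ways. The objective oracle returns an exact value and subgradient, so the bounds cover every mini-batch size for the objective. Also, the mini-batches may be any sequence of sets of size at most $\tau$ generated independently of the problem and of the method. We start with a standard fact about random directions.

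\begin{lemma}\label{lem:hidden}
Let $a_1,\dots,a_T$ be a uniformly random orthonormal system in $\R^n$ and $\alpha\in(0,1)$. Consider a randomized procedure that can have these vectors disclosed one after another, has no other information about them, and produces at most $Q$ points of $\Y$. Call such a point $x$ \emph{generic} if $|\langle a_i,x\rangle|<\alpha/2$ for every $a_i$ that is undisclosed when $x$ is produced. If $n\ge T+8\alpha^{-2}\ln(40QT)$, then with probability at least $19/20$ all the points are generic.
\end{lemma}

\begin{proof}
Given the history at the time $x$ is produced, an undisclosed $a_i$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By concentration on the sphere, $|\langle a_i,x\rangle|\ge\alpha/2$ has conditional probability at most $2\exp(-(n-T)\alpha^2/8)\le1/(20QT)$. Take a union bound over the points and the vectors.
\end{proof}

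\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eps\le c_0$, $Q\ge1$ and $n\ge c_0^{-1}\eps^{-6}\ln(Q/\eps)$. Suppose that a $(\tau,s)$-method makes at most $N$ iterations and at most $Q$ oracle calls, and returns an $\eps$-solution with probability at least $2/3$ for every problem satisfying Assumptions \ref{as:1} and \ref{as:2}.
\begin{enumerate}
\item[(i)] If $s\le m/8$, then
\[
N\ge c_0\bigg(\frac1{\eps^2}+\frac\kappa{\eps\sqrt{s+\ln(1/\eps)}}+\frac\kappa{\eps^{2/3}}\bigg).
\]
\item[(ii)] If $s=0$ and each constraint is called at most $Q_0$ times per iteration, then $N\ge c_0\kappa/(Q_0\eps^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two random constructions. In both, for a length $T\le\eps^{-2}$ to be specified, $a_1,\dots,a_T$ are as in Lemma \ref{lem:hidden} and
\[
\gamma=\frac1{\sqrt T},\qquad\alpha=\frac\gamma{4T},\qquad\bar x=\gamma\sum_{i=1}^Ta_i\in\Y,\qquad y_i(x)=\langle a_i,x\rangle.
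\]
Note that $\gamma-\alpha/2-T\alpha>\gamma/2$. For small $c_0$, the condition on $n$ allows us to apply Lemma \ref{lem:hidden} to the $Q$ query points and the output $\hat x$.

\medskip
\noindent\emph{Step 1: the term $\eps^{-2}$ and part (ii).} Let $T=\lfloor1/(16\eps^2)\rfloor$ and, following \cite{NY83},
\[
\chi(x)=\max_{i=1:T}\big(\gamma-y_i(x)-i\alpha\big),
\]
with subgradient $-a_i$ for the smallest maximizing $i$. Then $\chi(\bar x)\le0$. Simulate the method as follows. After receiving its $p$th call to $\chi$, disclose $a_p$ and answer with the maximum over $i\le p$ only. Stop if a $T$th call is attempted. If the $p$th query point is generic, then term $p$ strictly exceeds all later terms, so the answer is correct. If the output is generic and $a_T$ is undisclosed, then $\chi(\hat x)>\gamma/2\ge2\eps$. By Lemma \ref{lem:hidden},
\[
\mathbb P\big[\text{fewer than $T$ calls to $\chi$ are made and }\chi(\hat x)\le2\eps\big]\le1/20.
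\]
Taking $F=\chi$ and $h_j\equiv0$ gives $N\ge T$. For (ii), take $F\equiv0$, $h_j=\chi$ for one uniformly random index $j$, and all other constraints zero. Without a buffer, the expected number of calls to $\chi$ is at most $Q_0N/\kappa$. Markov's inequality gives $2/3\le1/20+Q_0N/(\kappa T)$, which proves (ii).

\medskip
\noindent\emph{Step 2: a chain that does not fit in the buffer.} Let $b=4(s+\lceil3\ln(1/\eps)\rceil)$. If $m<b$, then $s\le m/8$ forces $m=\cO(\ln(1/\eps))$. In that case, and also if $\kappa<16$, we have $\kappa/\eps=\cO(\eps^{-2})$ and (i) follows from Step 1. So assume $m\ge b$ and $\kappa\ge16$, and put
\[
T=\Big\lfloor\max\Big\{\frac1{8\eps\sqrt b},\ \frac1{(8\eps)^{2/3}}\Big\}\Big\rfloor.
\]
For small $c_0$ we have $40\le T\le1/\eps$. Let $\mathcal J$ be a uniformly random set of $b$ indices, and let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $\mathcal J$. With $y_0\equiv\gamma$, define $F\equiv0$ and
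\[
r_i(x)=\big(y_{i-1}(x)-y_i(x)-\alpha\big)_+,\qquad h_j(x)=\frac12\bigg(\sum_{i\le T:\ \sigma_i=j}r_i(x)^2\bigg)^{1/2}.
\]
We say that link $i$ belongs to constraint $\sigma_i$. Each $h_j$ is convex and $1$-Lipschitz, and $h_j(\bar x)=0$. It is differentiable where it is positive, and elsewhere the oracle returns the subgradient $0$.

If $|y_T(x)|<\alpha/2$, then $\sum_ir_i(x)\ge\gamma-y_T(x)-T\alpha>\gamma/2$. By the Cauchy--Schwarz inequality, $\sum_jh_j(x)^2=\frac14\sum_ir_i(x)^2>1/(16T^2)$. At most $\min\{b,T\}$ constraints are nonzero, so by the choice of $T$,
\begin{equation}\label{eq:viol}
|y_T(x)|<\alpha/2\quad\Longrightarrow\quad H(x)>\frac1{4T\sqrt{\min\{b,T\}}}\ge2\eps.
\end{equation}

\medskip
\noindent\emph{Step 3: slow progress along the chain.} Suppose that $N\le\lfloor T/40\rfloor\lfloor\kappa/16\rfloor$. Split the run into at most $T/40$ \emph{periods} of at most $\kappa/16$ iterations. The mini-batches of one period contain at most $m/16$ indices. The probability that they include at least $b/4$ elements of $\mathcal J$ is at most
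\[
\binom b{b/4}16^{-b/4}\le(e/4)^{b/4}\le\eps.
\]
So, except with probability $\eps T/40\le1/40$, this happens in no period. Fix such mini-batches and such a set $\mathcal J$. Let $\mathcal A_l$ consist of the elements of $\mathcal J$ that are in the buffer at the start of period $l$ or occur in a mini-batch of that period. This set is determined when the period starts, it contains every nonzero constraint available during the period, and $|\mathcal A_l|\le s+b/4\le b/2$.

We simulate the method period by period. Put $i_0=0$, and at the start of period $l$ let
\[
i_l=\min\{i>i_{l-1}:\ \sigma_{i+1}\notin\mathcal A_l\}.
\]
If $i_l\ge T$, abort. Otherwise disclose $a_1,\dots,a_{i_l}$ and answer all calls of the period as if only the links $i\le i_l$ were present.

Up to the end of period $l-1$ the simulation has read $\sigma_i$ only for $i\le i_{l-1}+1$. Given this history, the later $\sigma_i$ are independent, and each lies in $\mathcal A_l$ with probability at most $1/2$. So $i_l-i_{l-1}$ has conditional mean at most $2$. By Markov's inequality the simulation aborts with probability at most $2(T/40)/T=1/20$.

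Let $x$ be a generic query point in period $l$. For $i\ge i_l+2$ both $|y_{i-1}(x)|$ and $|y_i(x)|$ are below $\alpha/2$, so $r_i$ vanishes in a neighborhood of $x$. Link $i_l+1$ belongs to a constraint that is not available in this period. Hence the simulated answer at $x$ is the true one.

By Lemma \ref{lem:hidden}, with probability at least $1-\frac1{40}-\frac1{20}-\frac1{20}>\frac12$ the simulation coincides with the true run and ends with a generic output while $a_T$ is undisclosed. By \eqref{eq:viol} that output is not an $\eps$-solution, which contradicts the success probability $2/3$. Therefore $N>\lfloor T/40\rfloor\lfloor\kappa/16\rfloor=\Omega(\kappa T)$. Together with Step 1 this proves (i).
\end{proof}

\begin{remark}
Part (i) remains true if a call may also return the projection of a point of $\Y$ onto the intersection of the sets $\{h_j\le0\}$ over any family of available constraints, as in the multi-constraint schemes of \cite{WCLG15}. Indeed, in Step 3 the projection computed from the links $i\le i_l$ moves a generic point only within the span of $a_1,\dots,a_{i_l}$. The result still satisfies the links $i\ge i_l+2$, so it is the true projection.
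\end{remark}

\begin{remark}
Theorem \ref{th:strong} is also optimal up to logarithms, among bounds that depend only on $\eps$, $m$, $\tau$ and $s\le m/8$. In the instances used for (i), add $\eps\|x\|^2$ to the objective and subtract $\eps$ from every constraint. By Example 2 (or trivially, when the constraints are constant), Assumption \ref{as:3} holds with $\mu=2\eps$ and $\Lambda=1$, and we can take $\Gamma=2$. The outputs that failed in the proof now have $F(\hat x)-F^*>\eps$ or $H(\hat x)>\eps$. By Markov's inequality, the bound (i) applies, up to a constant, to the expected number of iterations of any method with expected error at most $\eps/8=(\Gamma^2/\mu)(\eps/4)^2$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
We have determined, up to logarithmic factors, how the complexity of nonsmooth convex optimization with sampled functional constraints depends on the number of constraints, the mini-batch size and the number of retained constraints. The factor $m/\tau$ in front of $\eps^{-2}$ is unavoidable for methods that use each mini-batch for one step, and it disappears once one constraint can be kept. The remaining cost of sampling decreases like $1/\sqrt s$ until $s$ reaches $\eps^{-2/3}$. These are worst-case results in high dimension. We have not optimized the constants or the logarithms, and we have not tested the algorithm numerically. Our lower bounds do not exclude faster rates for more special classes, such as affine constraints or constraints with a small error bound constant.

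\end{document}
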